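\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathcal{E}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\sol}{\mathrm{sol}}
\newcommand{\rsol}{\mathrm{rsol}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\vv}[1]{\mathbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Rounding Proof of Decidability for Existential Parameterised Boolean Equation Systems with Finite Reduced Dependency Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameterised Boolean equation system (PBES) specifies predicates on data by nested least and greatest fixed points. Its membership problem asks whether one of these predicates holds at a given value. Nagae and Sakai showed that for an existential PBES this problem is decidable once a finite reduced dependency space is given, together with the vertex that represents the query.

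This paper gives a short proof of their theorem from the definition of the solution. We round the right-hand sides of the equations down, and also up, to unions of equivalence classes. The two rounded systems enclose the original one, and they have the same solution, which can be read from the reduced space. The proof uses no proof graphs, games or sequences of approximants, and the only result it quotes is the Knaster--Tarski theorem. We also include a direct proof that the construction procedure of Nagae and Sakai is sound when it halts.
\end{abstract}

\section{Introduction}

A \emph{Parameterised Boolean Equation System} (PBES)~\cite{GW} is an ordered list of recursive definitions of predicates, each marked as a least ($\mu$) or a greatest ($\nu$) fixed point. Model checking and equivalence checking for processes with data can be expressed by such systems.

As an illustration, take the following PBES $\E_1$ over the natural numbers:
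\[
\begin{array}{rcl}
\nu X_1(d{:}N) &=& \mathrm{even}(d)\wedge X_1(d+4)\wedge X_2(d+2)\\
\mu X_2(d{:}N) &=& X_2(d+4)\ \vee\ \exists e{:}N\ X_1(d+4e).
\end{array}
\]
The second equation is solved first, with $X_1$ as a parameter. Its least solution is $X_2(d)\Leftrightarrow\exists e\ X_1(d+4e)$. After this is substituted, the even numbers solve the first equation, and no solution contains an odd number. Both predicates therefore denote the even numbers.

No algorithm decides for every PBES whether an instance such as $X_1(6)$ holds. In $\E_1$, however, only the parity of $d$ matters. Nagae and Sakai~\cite{NS} capture such situations, for \emph{existential} PBESs, by a quotient graph called a \emph{reduced dependency space}. Their main theorem~\cite[Theorem~9]{NS} says that a finite such graph makes membership decidable. Its proof passes from solutions to proof graphs by a theorem of Cranen, Luttik and Willemse~\cite{CLW}, from proof graphs to an infinite parity game, and from that game to a finite one by determinacy~\cite{EJ} and a transfer of strategies.

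Related results are known for finite Boolean equation systems~\cite{RW} and for arbitrary PBESs, through Willemse's consistent correlations~\cite{W} and the bisimulation quotients of Neele, Willemse and Groote~\cite{NWG}. The closest arguments to ours are two that already avoid games. One evaluates each fixed point by successive approximation and observes that the approximants stay among finitely many unions of classes; see Henzinger, Majumdar and Raskin~\cite[Theorem~1B]{HMR}. The other proves that an abstraction preserves a single least or greatest fixed point, as in Ranzato and Tapparo~\cite[Lemma~2.1]{RT}, and carries this through the nesting, as in Baldan, K\"onig and Padoan~\cite[Section~4]{BKP}. In both, one has to show at each equation that the fixed point found among unions of classes is still extremal among all sets.

In this paper we remove that step. We replace the PBES by two systems in which \emph{every} fixed point is a union of classes, by rounding the right-hand sides down and up. The recursion that defines the solution then meets the same candidates in both systems, so it makes the same choices, whatever the signs of the equations. Since the original solution lies between the two results, it equals them. The one order-theoretic argument left is the monotonicity of solutions, which comes from the induction that shows that they are well defined.

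The ingredients are standard. Monotonicity appears, for example, in~\cite[Lemma~3.6]{NP}. The two roundings are the usual under- and over-approximation of abstract interpretation~\cite{CC}, and enclosing an answer between them is the idea of three-valued abstraction~\cite{AR}. Our contribution is to let the coincidence of the two bounds serve as the whole correctness proof, which we have not seen done elsewhere. Sections~\ref{sec:pbes} and~\ref{sec:ds} give the definitions, Section~\ref{sec:rds} presents the argument, and Section~\ref{sec:con} treats the construction procedure. Full proofs are in the appendices.

\section{PBESs and Their Solutions}\label{sec:pbes}

Reduced dependency spaces are defined in~\cite[Section~4]{NS} for closed existential PBESs in clause form, and we work with the same class. Thus $\E$ is a list of equations
\[
\sigma_i X_i(\vv d{:}\vv D)\ =\ \bigvee_{k=1}^{m_i}\ \exists\vv e{:}\vv D\ \Bigl(\varphi_{ik}(\vv d,\vv e)\wedge\bigwedge_{j=1}^{p_{ik}}X_{a_{ikj}}\bigl(f_{ikj}(\vv d,\vv e)\bigr)\Bigr)\qquad(1\le i\le n),
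\]
where $\sigma_i\in\{\mu,\nu\}$ and $1\le a_{ikj}\le n$. The \emph{guards} $\varphi_{ik}$ are arbitrary conditions on data, and the $f_{ikj}$ are arbitrary data functions. All tuples range over the domains appropriate to their sorts.

Let $S_i$ be the set of all \emph{instances} $X_i(\vv v)$, where $\vv v$ is a tuple of values. Put $S=S_1\cup\dots\cup S_n$ and $S_{<i}=S_1\cup\dots\cup S_{i-1}$. By an \emph{operator} we mean a monotone map $R:2^S\to2^S$. We write $R\le R'$ if $R(U)\subseteq R'(U)$ for all $U$. The right-hand sides of $\E$ define an operator $T$: the set $T(U)$ contains $X_i(\vv v)$ when the $i$-th right-hand side is true at $\vv v$, with exactly the instances in $U$ taken to be true.

The next definition is the standard semantics~\cite{GW} (see also~\cite[Section~3.2]{NP}), with an interpretation of predicates written as its set of true instances. We state it for every operator, keeping the signs $\sigma_i$ fixed. The argument $U$ records the values already assigned to $X_1,\dots,X_{i-1}$.

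\begin{definition}\label{def:sol}
For an operator $R$ and $U\subseteq S_{<i}$, let
\[
\sol_{n+1}(R,U)=U,\qquad \sol_i(R,U)=\sol_{i+1}(R,U\cup Z)\quad(i\le n),
\]
where $Z$ is the least (if $\sigma_i=\mu$) or greatest (if $\sigma_i=\nu$) subset of $S_i$ satisfying
\begin{equation}\label{eq:fix}
Z=S_i\cap R\bigl(\sol_{i+1}(R,U\cup Z)\bigr).
\end{equation}
Put $\sol(R)=\sol_1(R,\emptyset)$. The \emph{solution} of $\E$ is $\sem{\E}=\sol(T)$, and the \emph{membership problem} asks whether a given $s\in S$ belongs to $\sem{\E}$.
\end{definition}

\begin{proposition}\label{prop:mono}
Each $\sol_i(R,U)$ is well defined, and is monotone in both $R$ and $U$.
\end{proposition}

\section{Dependency Spaces}\label{sec:ds}

An instance is justified by choosing a clause and a witness for its quantifier, and then justifying all the instances that this choice requires. The dependency space of~\cite{NS} records these two steps. Let $B_{ik}$ be the set of quadruples $(i,k,\vv v,\vv w)$, where $\vv v$ and $\vv w$ are values for $\vv d$ and $\vv e$. Let $B$ be the union of the $B_{ik}$ for $1\le i\le n$ and $1\le k\le m_i$.

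\begin{definition}
The \emph{dependency space} of $\E$ is the graph with \emph{$\vee$-vertices} $S$, \emph{$\wedge$-vertices} $B$, and edges
\[
\begin{array}{rcll}
X_i(\vv v)&\to&(i,k,\vv v,\vv w)&\text{if }\varphi_{ik}(\vv v,\vv w)\text{ holds},\\[2pt]
(i,k,\vv v,\vv w)&\to&X_{a_{ikj}}\bigl(f_{ikj}(\vv v,\vv w)\bigr)&\text{for }1\le j\le p_{ik}.
\end{array}
\]
The set of successors of a vertex $x$ is written $x^\bullet$.
\end{definition}

In this notation the definition of $T$ reads
\begin{equation}\label{eq:T}
s\in T(U)\quad\Longleftrightarrow\quad\exists b\in s^\bullet\ \ \forall t\in b^\bullet\ \ t\in U.
\end{equation}

\section{Reduced Dependency Spaces and Rounding}\label{sec:rds}

The following restates~\cite[Definitions~7 and~8]{NS}, with the two relations on $S$ and $B$ merged into one.

\begin{definition}\label{def:feas}
An equivalence relation $\sim$ on $S\cup B$ is \emph{feasible} if
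\begin{enumerate}
\item[(F1)] every class is contained in one of the sets $S_i$ or $B_{ik}$, and
\item[(F2)] whenever $x\sim y$, the sets $x^\bullet$ and $y^\bullet$ meet the same classes.
\end{enumerate}
The \emph{reduced dependency space} of a feasible relation has the classes as vertices, and an edge $[x]\to[y]$ for every edge $x\to y$.\footnote{In~\cite{NS}, (F2) is stated clause by clause, which is equivalent under (F1). Edges leaving a $\wedge$-vertex with a false guard count for feasibility there, but are left out of the graph in Section~3 of that paper. Leaving them out does not affect our proof. By (F2), a class containing a vertex with a true guard keeps all its successors, and only such classes occur as $C$ in Lemma~\ref{lem:step}.}
\end{definition}

Call a subset of $S$ \emph{saturated} if it is a union of classes. By (F1), each $S_i$ is saturated. Condition (F2) is needed only to evaluate $T$ on saturated sets.

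\begin{lemma}\label{lem:step}
Let $\sim$ be feasible and let $U\subseteq S$ be saturated. Then, with successors taken in the reduced space,
\[
s\in T(U)\quad\Longleftrightarrow\quad\exists C\in[s]^\bullet\ \ \forall C'\in C^\bullet\ \ C'\subseteq U.
\]
In particular, $T(U)$ is saturated.
\end{lemma}

This suggests applying Definition~\ref{def:sol} to $T$ with $U$ and $Z$ ranging over saturated sets only. We call this the \emph{restricted recursion}. Its correctness needs a proof, because the restriction may discard solutions of~\eqref{eq:fix}.

\begin{example}\label{ex:parity}
For $\E_1$, divide each $S_i$ and each $B_{ik}$ according to the parity of $d$. Every edge preserves this parity, and every guard depends only on it. The relation is therefore feasible, with four $\vee$-classes and six $\wedge$-classes. If $X_1$ is interpreted as the even numbers, the equation for $X_2$ has four solutions: to the even numbers one may add neither, one or both of the residue classes $1$ and $3$ modulo $4$. The restricted recursion sees only two of them.
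\end{example}

To get rid of unsaturated solutions, we round the values of $T$ down and up:
\[
T^-(U)=\{s\in S\mid[s]\subseteq T(U)\},\qquad
T^+(U)=\{s\in S\mid[s]\cap T(U)\ne\emptyset\}.
\]
For $T^-$ and $T^+$ the restriction discards nothing, since the right-hand side of~\eqref{eq:fix} is always saturated. On the other hand, the restricted recursion cannot tell $T^-$, $T$ and $T^+$ apart, since they agree on saturated sets. So its result is both $\sol(T^-)$ and $\sol(T^+)$, and these enclose $\sol(T)$. This is the whole argument for the next lemma, which does not require the number of classes to be finite.

\begin{lemma}\label{lem:round}
Let $\sim$ be an equivalence relation on $S$ such that each $S_i$ is saturated and $T$ maps saturated sets to saturated sets. Then the restricted recursion is well defined and returns $\sem{\E}$.
\end{lemma}

A finite reduced space is \emph{given} when we have the graph, the index $i$ and sign $\sigma_i$ of each $\vee$-class, and a means of finding the class $[s]$ of a query $s$. The proof in~\cite{NS} uses the corresponding data as the arena, the priorities and the starting vertex of its game.

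\begin{theorem}[Nagae and Sakai {\cite[Theorem~9]{NS}}]\label{thm:main}
If a finite reduced dependency space of an existential PBES $\E$ is given, then the membership problem for $\E$ is decidable. More precisely, $\sem{\E}$ is saturated, and a single algorithm computes from the given space the classes that it contains.
\end{theorem}

By Lemma~\ref{lem:step}, the restricted recursion is Definition~\ref{def:sol} for a PBES whose data values are the classes. Any solver for PBESs over finite data may therefore replace the exhaustive search used in our proof.

\begin{example}
Continue Example~\ref{ex:parity}. Let $x_r$ and $y_r$ be the truth values of $X_1$ and $X_2$ on the numbers of parity $r$. The restricted recursion solves
\[
\nu\,(x_0,x_1)=(x_0\wedge y_0,\ \mathrm{false}),\qquad
\mu\,(y_0,y_1)=(y_0\vee x_0,\ y_1\vee x_1).
\]
The inner equation gives $y_r=x_r$, and the outer one then gives $x_0=\mathrm{true}$ and $x_1=\mathrm{false}$. This agrees with the solution found in the introduction.
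\end{example}

\section{Soundness of the Construction Procedure}\label{sec:con}

Nagae and Sakai search for a feasible relation by partition refinement~\cite[Definition~10]{NS}. We describe their procedure in our notation. For a set $C$ of vertices, let $\pre(C)=\{x\mid x^\bullet\cap C\ne\emptyset\}$. To \emph{split} a block $A$ by $C$ is to replace it by the nonempty sets among $A\cap\pre(C)$ and $A\setminus\pre(C)$. The initial partition $\mathcal P_0$ consists of the sets $S_i$ and $B_{ik}$. One round $H$ has two phases:
\begin{enumerate}
\item for each $i,k$, the blocks in $S_i$ are split by every block in $B_{ik}$;
\item for each $i,k,j$, the blocks in $B_{ik}$ are split by every block in $S_{a_{ikj}}$.
\end{enumerate}
The procedure halts when a round changes nothing, which need not happen.

\begin{theorem}[Nagae and Sakai {\cite[Theorem~12]{NS}}]\label{thm:proc}
If the procedure halts, its final partition defines a feasible relation with finitely many classes.
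\end{theorem}

The proof is the usual stability argument for partition refinement, in substance that of~\cite{NS}. Theorem~\ref{thm:main} does not depend on it.

\section{Conclusion}

We have proved that membership in an existential PBES is decidable from a given finite reduced dependency space, by enclosing the system between two rounded systems with the same solution. The shape of the equations enters this proof only through Lemma~\ref{lem:step}, and finiteness only through the final search. The signs $\mu$ and $\nu$ are treated separately only in Proposition~\ref{prop:mono}. The argument does not change the class of systems on which the construction procedure halts.

\appendix

\section{Proof of Proposition~\ref{prop:mono}}

The Knaster--Tarski theorem~\cite{Tarski} states that a monotone map $h$ on a power set has the least fixed point $\bigcap\{Z\mid h(Z)\subseteq Z\}$ and the greatest fixed point $\bigcup\{Z\mid Z\subseteq h(Z)\}$. Both are monotone in $h$, since enlarging $h$ shrinks the first family and enlarges the second.

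We use downward induction on $i$, the case $i=n+1$ being trivial. By the induction hypothesis, the right-hand side of~\eqref{eq:fix} is monotone in $Z$, $R$ and $U$. Hence the selected fixed point $Z$ exists and is monotone in $R$ and $U$. The same then holds for $\sol_{i+1}(R,U\cup Z)$. \qed

\section{Proofs related to reduced dependency spaces}

\subsection{Proof of Lemma~\ref{lem:step}}

By (F2), we have $[x]^\bullet=\{[y]\mid y\in x^\bullet\}$ for every vertex $x$. Since $U$ is saturated, $t\in U$ is equivalent to $[t]\subseteq U$. With these two facts, \eqref{eq:T} becomes the stated equivalence. Its right-hand side depends only on $[s]$, so $T(U)$ is saturated. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

The maps $T^-$ and $T^+$ are monotone, take only saturated values, and satisfy $T^-\le T\le T^+$. They agree with $T$ on every saturated $U$, because rounding does not change the saturated set $T(U)$.

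Let $R$ be either of them, and write $\rsol_i(U)$ for the value of the restricted recursion at level $i$. We show by downward induction on $i$ that, for saturated $U\subseteq S_{<i}$, the set $\rsol_i(U)$ is defined, saturated and equal to $\sol_i(R,U)$. This is trivial for $i=n+1$. For $i\le n$, the two recursions select $Z\subseteq S_i$ from the solutions of
\begin{align*}
Z&=S_i\cap R\bigl(\sol_{i+1}(R,U\cup Z)\bigr),&&Z\text{ arbitrary},\\
Z&=S_i\cap T\bigl(\rsol_{i+1}(U\cup Z)\bigr),&&Z\text{ saturated}.
\end{align*}
Every solution of the first equation is saturated, because its right-hand side is. For saturated $Z$ the two right-hand sides are equal, by the induction hypothesis and because $R$ agrees with $T$ on saturated sets. So the equations have the same solutions, and the same $Z$ is selected. The induction hypothesis at $U\cup Z$ completes the step.

Proposition~\ref{prop:mono} now gives
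\[
\rsol_1(\emptyset)=\sol(T^-)\ \subseteq\ \sol(T)\ \subseteq\ \sol(T^+)=\rsol_1(\emptyset).
\]
Hence $\rsol_1(\emptyset)=\sem{\E}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

By (F1) and Lemma~\ref{lem:step}, Lemma~\ref{lem:round} applies, so the restricted recursion returns $\sem{\E}$. Represent each saturated set by the list of its classes. The recursion is then an algorithm: it has $n$ levels, each call tries the finitely many saturated subsets of $S_i$, and Lemma~\ref{lem:step} evaluates $T$ from the given graph. To decide a query $s$, check whether $[s]$ is in the resulting list. \qed

\subsection{Proof of Theorem~\ref{thm:proc}}

The final partition $\mathcal P$ arises from $\mathcal P_0$ by finitely many splittings, so it is finite and satisfies (F1). Splitting never merges blocks. Thus $H(\mathcal P)=\mathcal P$ implies that every splitting in the last round leaves $\mathcal P$ unchanged.

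Let $x$ and $y$ lie in a block $A$, and suppose that $x^\bullet$ meets a block $C$. If $x\in S_i$, then $C\subseteq B_{ik}$ for some $k$. If $x\in B_{ik}$, then $C\subseteq S_{a_{ikj}}$ for some $j$. In both cases the last round splits $A$ by $C$. Since $x\in\pre(C)$ and $A$ is unchanged, we get $y\in\pre(C)$, that is, $y^\bullet$ meets $C$. Exchanging $x$ and $y$ gives (F2). \qed

\end{document}
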